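# The Weyl Property and Minimal Subsystems of Linear Semiinfinite Inequality Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weyl's rank characterization of extreme points is extended to every consistent system of linear inequalities in $\mathbb R^n$, with active constraints replaced by active flags of limit inequalities. This identifies the systems, called w-systems, whose ordinary Weyl property survives every consistent addition of finitely many inequalities. They strictly include the p-systems and the locally polyhedral systems. We also give a necessary and sufficient condition for a consistent system to contain an equivalent minimal subsystem. A w-system with a full-dimensional solution set contains one if $n\le2$, or if $n=3$ and the solution set is bounded. Both dimension bounds are sharp.

## 1. INTRODUCTION

Let $\sigma=\{a_t\cdot x\ge b_t,\ t\in T\}$ be a consistent linear system in $\mathbb R^n$ with an arbitrary index set. For finite $T$, Weyl [16] showed that a solution is an extreme point exactly when the gradients of its active constraints span $\mathbb R^n$. This *Weyl property* underlies the simplex method. Finite systems can also be cleared of all redundant inequalities. Both facts may fail when $T$ is infinite.

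Marchi, Puente, and Vera de Serio [11, Theorems 3.6 and 4.7] recovered both facts for *p-systems*, in which no cluster point of the normalized constraints is active at a solution. They asked for weaker conditions ensuring the Weyl property [11, Remark 4.10]. Anderson, Goberna, and López [1] extended that property to the larger class of *locally polyhedral* systems; see also [7]. Anderson and Lewis [2] characterized extreme points by derivatives of the constraints for a class of smooth systems. Relaxed notions of active constraint are studied in [8, 5]. Smith and Ryan [15] obtain a Weyl theorem in locally convex spaces, under hypotheses that include a positive lower bound on the nonzero slacks at extreme points.

Here we replace the hypothesis of [11] by necessary and sufficient conditions in both of its main results.

* Theorem 3.2 determines the extreme points, and the affine hulls of all faces, for every consistent system. It uses flags of limit inequalities, which depend only on the coefficients.
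* Theorem 3.5 deduces exact conditions for the Weyl property and for its persistence when finitely many constraints are added. The resulting w-systems strictly include the locally polyhedral systems. Their definition refers to individual solution points, as anticipated in [11]. Theorem 3.7 gives a reason: no Borel sufficient condition for the Weyl property covers all countable w-systems in the plane.
* Theorem 4.3 characterizes the consistent systems that contain an equivalent minimal subsystem, whatever the dimension of the solution set.
* Theorem 4.5 gives minimal subsystems for w-systems in which the closure of the active cluster points, taken on the affine hull of the solution set, lies in countably many three-dimensional subspaces. It assumes that finitely many of the constraints define this affine hull. Theorem 4.8 shows that three cannot be replaced by four. In particular, the minimal subsystem theorem of [11], unlike its Weyl theorem, fails for locally polyhedral systems.

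Section 2 collects notation and standard facts. Section 3 treats the Weyl property, and Section 4 treats minimal systems.

## 2. PRELIMINARIES AND NOTATION

Our terminology for convex sets is that of [13]. Faces are nonempty, and a *facet* is a face of relative codimension one. A subset of $\mathbb R^n$ is *complete* if it spans $\mathbb R^n$.

We identify $a\cdot x\ge b$ with the affine function $f(x)=a\cdot x-b$ and with the vector $(a;b)\in\mathbb R^{n+1}$. Norms, limits, and orthogonality of affine functions refer to these vectors. A system $\sigma$ is thus a set of affine functions. Its solution set is $F=F(\sigma)$, assumed nonempty. The *reduced system* $\bar\sigma$ consists of the functions $f/\|f\|$ with $f\in\sigma$ nonconstant.

An inequality is *redundant* if its removal does not change $F$. A system with no redundant inequality is *minimal*, and the solution set of a minimal system is *g-polyhedral* [6]. Systems with the same solution set are *equivalent*.

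Let $K(F)$ be the cone of affine functions that are nonnegative on $F$. By the extended Farkas lemma [6, 7], it is the closed convex cone generated by $\sigma$ and the constant function $1$. We use the following consequence.

**(F)** *If $W$ is a compact system containing $1$ and all its members are positive at some point $z$, then every member of $K(F(W))$ is a finite nonnegative combination of members of $W$.*

Indeed, $\operatorname{conv}W$ is compact and misses $0$, so it generates a closed cone.

For $x\in F$, let $G(x)$ be the face having $x$ in its relative interior, and put
$$\sigma(x)=\{f\in\sigma:f(x)=0\},\qquad E(x)=\{y:f(y)=0\text{ for all }f\in\sigma(x)\}.$$
The Weyl property says that $x$ is extreme if and only if $E(x)=\{x\}$.

The system is a *p-system* if no cluster point of $\bar\sigma$ vanishes at a point of $F$. It is *locally polyhedral* (LOP) if, at each $x\in F$, the cone of feasible directions is $\{d:\nabla f\cdot d\ge0,\ f\in\sigma(x)\}$. This equality holds at $x$ whenever a finite subsystem describes $F$ near $x$. Such a subsystem exists if no cluster point of $\bar\sigma$ vanishes at $x$, since all but finitely many members of $\bar\sigma$ then exceed a fixed positive number at $x$. Hence p-systems are LOP [1].

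**LEMMA 2.1.** *Let $x\in F$. Then $y\in\operatorname{aff}G(x)$ if and only if there is a constant $C$ such that*
$$|f(y)|\le Cf(x)\quad\text{for all }f\in\sigma.\tag{1}$$

*Proof.* The point $y$ belongs to $\operatorname{aff}G(x)$ exactly when $x\pm\varepsilon(y-x)\in F$ for some $\varepsilon>0$. This means that $\varepsilon|f(y)-f(x)|\le f(x)$ for all $f\in\sigma$, and such an $\varepsilon$ exists exactly when a constant as in (1) does. ■

In particular, $\operatorname{aff}G(x)\subset E(x)$. We call $x$ *regular* if equality holds. Part (a) of the next lemma is the classical countability of perfect faces [14, Section 2.2].

**LEMMA 2.2.**

(a) *There are at most countably many faces $G(x)$ with $x$ regular.*

(b) *A closed convex set with at most countably many faces is described, in its affine hull, by its facet inequalities.*

*Proof.* (a) Let $G=G(x)$ with $x$ regular, and let $N$ be the outer normal cone of $F$ along $\operatorname{ri}G$. It contains $-\nabla f$ for $f\in\sigma(x)$, so it spans the orthogonal complement of $\operatorname{aff}G-x$. Thus $\operatorname{ri}G+N$ has interior points. The nearest point map onto $F$ sends this set to $\operatorname{ri}G$, so different faces give disjoint sets.

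(b) We may suppose that the set $F$ is full-dimensional. Given $y\notin F$, choose $z\in\operatorname{int}F$ outside the countably many proper affine subspaces $\operatorname{aff}(G\cup\{y\})$, where $G$ is a face of dimension at most $n-2$. The segment $[z,y]$ leaves $F$ through a facet, and $y$ violates the inequality of that facet. ■

**EXAMPLE 2.3.** Consider
$$x_1+tx_2+\dots+t^{n-1}x_n+t^n\ge0,\qquad 0<t\le1.$$
By Lemma 2.1 the origin is an extreme point. No constraint is active there, and the only active cluster point is $x_1$. So for $n\ge2$, adding cluster points does not restore the Weyl property.

## 3. w-SYSTEMS AND THE WEYL PROPERTY

We record both the limit of a sequence of constraints and the successive directions from which that limit is approached. This is the Frenet frame of a sequence in the sense of Cabrer and Mundici [4], applied here to the coefficients of a system. A related description of faces by lexicographic optimization is due to Martínez-Legaz [12].

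**DEFINITION 3.1.** An orthonormal sequence $(u_1,\dots,u_k)$ of affine functions is a *flag* of $\sigma$ if there is a sequence $(f_j)$ in $\sigma$, with repetitions allowed, having the following property. For each $i\le k$, the orthogonal projection $r_j^i$ of $f_j$ onto $\{u_1,\dots,u_{i-1}\}^\perp$ is nonzero, and
$$r_j^i/\|r_j^i\|\longrightarrow u_i\qquad(j\to\infty).$$
The flag is *active* at $x$ if $u_1(x)=\dots=u_k(x)=0$.

An active flag has length at most $n$. The active flags of length one are the active members of $\operatorname{cl}\bar\sigma$.

**THEOREM 3.2.** *Let $\sigma$ be any consistent system and let $x\in F$. Then $\operatorname{aff}G(x)$ is the set of common zeros of the members of the flags active at $x$. Moreover, the following are equivalent:*

(i) *$x$ is an extreme point of $F$.*

(ii) *The gradients of the members of the flags active at $x$ form a complete set.*

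(iii) *For every $\varepsilon>0$ there are $n$ constraints $f_1,\dots,f_n\in\sigma$ such that the set $\{y:0\le f_i(y)\le2f_i(x),\ i=1,\dots,n\}$ has diameter at most $\varepsilon$.*

*Proof.* If $u_1,\dots,u_{i-1}$ vanish at both $x$ and $y$, then
$$r_j^i(x)=f_j(x),\qquad r_j^i(y)=f_j(y).\tag{2}$$

Let $y\in\operatorname{aff}G(x)$ and let $(u_1,\dots,u_k)$ be active at $x$. Suppose inductively that $u_1,\dots,u_{i-1}$ vanish at $y$. By (1) and (2), $|r_j^i(y)|\le Cr_j^i(x)$. Normalizing and taking limits gives $|u_i(y)|\le Cu_i(x)=0$. So the whole flag vanishes at $y$.

Now let $y\notin\operatorname{aff}G(x)$. Lemma 2.1 provides $f_j\in\sigma$ with $|f_j(y)|>jf_j(x)\ge0$. Start with the empty flag, and suppose that this sequence has produced $u_1,\dots,u_{i-1}$, all vanishing at $x$ and $y$. By (2), $r_j^i\ne0$. Pass to a subsequence along which $r_j^i/\|r_j^i\|$ converges, and call the limit $u_i$. Since
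$$0\le\frac{r_j^i(x)}{\|r_j^i\|}\le\frac1j\,\frac{|r_j^i(y)|}{\|r_j^i\|}\longrightarrow0,$$
we have $u_i(x)=0$. Stop if $u_i(y)\ne0$, and continue otherwise. The affine functions vanishing at $x$ and $y$ form a space of dimension $n-1$, so the process stops after at most $n$ steps. It yields a flag active at $x$ that does not vanish at $y$. This proves the first assertion, and with it (i)⇔(ii).

(iii)⇒(i). If $x\pm d\in F$, then both points lie in every set of the form given in (iii). Hence $d=0$.

(i)⇒(iii). We use Auerbach's maximal determinant argument. Put $\delta=\varepsilon/(2n)$. For every $d$ of norm $\delta$, some $f\in\sigma$ satisfies $|\nabla f\cdot d|>f(x)$. By compactness there are a finite $\tau\subset\sigma$ and $\eta>0$ such that
$$S=\{d:|c_f\cdot d|\le1,\ f\in\tau\},\qquad c_f=\frac{\nabla f}{f(x)+\eta},$$
misses the sphere of radius $\delta$. Being convex and containing $0$, the set $S$ lies inside that sphere. In particular, the $c_f$ form a complete set.

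Choose $f_1,\dots,f_n\in\tau$ maximizing $|\det(c_{f_1},\dots,c_{f_n})|$. By Cramer's rule, each $c_f$ is a combination of the $c_{f_i}$ with coefficients in $[-1,1]$. If $0\le f_i(y)\le2f_i(x)$ for all $i$, then $|c_{f_i}\cdot(y-x)|\le1$, so $y-x\in nS$. The diameter in (iii) is therefore at most $2n\delta=\varepsilon$. ■

Weyl's condition is (iii) with $\varepsilon=0$. In Example 2.3 the flags active at the origin are $(x_1,\dots,x_k)$, $k\le n$, so flags of length $n$ cannot be omitted from (ii).

For analytic coefficients, sequences can be replaced by arcs. This gives a derivative criterion of the kind in [2] for any number of parameters and with no nondegeneracy assumption.

**PROPOSITION 3.3.** *Let $T\subset\mathbb R^m$ be compact and semianalytic, let $f_t=(a_t;b_t)$ be real analytic near $T$, and let $x$ solve $\{f_t:t\in T\}$. For an analytic arc $\gamma:[0,1]\to T$, let $\nu(\gamma)\le\infty$ be the order of vanishing of $f_{\gamma(s)}(x)$ at $s=0$. Then $x$ is extreme if and only if the vectors*
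$$\frac{d^i}{ds^i}a_{\gamma(s)}\Big|_{s=0},\qquad0\le i<\nu(\gamma),$$
*taken over all such arcs, form a complete set.*

*Proof.* By Lemma 2.1, it suffices to show that $d$ is orthogonal to all these vectors exactly when $|a_t\cdot d|\le Cf_t(x)$ on $T$ for some $C$. Such a bound makes $a_{\gamma(s)}\cdot d$ vanish to order at least $\nu(\gamma)$, which gives orthogonality. If there is no such bound, the semianalytic set
$$\{(t,\eta):t\in T,\ \eta>0,\ f_t(x)<\eta|a_t\cdot d|\}$$
has a point $(t_0,0)$ in its closure. The curve selection lemma [10] gives an analytic arc $(\gamma(s),\eta(s))$ that starts at this point and lies in the set for $s>0$. Then $a_{\gamma(s)}\cdot d$ has finite order less than $\nu(\gamma)$. ■

We return to the ordinary Weyl property.

**DEFINITION 3.4.** A consistent system is a *w-system* if, for every $x\in F$, the members of the flags active at $x$ belong to $\operatorname{span}\sigma(x)$.

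**THEOREM 3.5.** *A consistent system $\sigma$ has the Weyl property if and only if the condition in Definition 3.4 holds at those solutions where the gradients of the active flags form a complete set. Furthermore, the following are equivalent:*

(i) *$\sigma$ is a w-system.*

(ii) *Every $x\in F$ is regular, that is, $\dim G(x)=n-\operatorname{rank}\{\nabla f:f\in\sigma(x)\}$.*

(iii) *Every consistent system $\sigma\cup\pi$ with $\pi$ finite has the Weyl property.*

*Every LOP system is a w-system, and so is every consistent union of two w-systems.*

*Proof.* The affine functions vanishing on $E(x)$ are exactly the members of $\operatorname{span}\sigma(x)$. By Theorem 3.2, the condition in Definition 3.4 therefore holds at $x$ exactly when $x$ is regular. The Weyl property says that all extreme points are regular. This proves the first assertion and (i)⇔(ii).

By Lemma 2.1, (ii) says that a bound (1) holds whenever $y\in E(x)$. This is true for finite systems. It passes to a consistent union of two systems, by taking the larger of the two constants. Hence (ii)⇒(iii), and the assertion about unions follows.

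Suppose that (ii) fails, and take $y\in E(x)\setminus\operatorname{aff}G(x)$. Let $\pi$ describe the line $L$ through $x$ and $y$ by pairs of opposite inequalities. Then $x$ is extreme in $F\cap L$. But every member of $\sigma\cup\pi$ active at $x$ vanishes on $L$, so (iii) fails.

Finally, if $\sigma$ is LOP and $y\in E(x)$, both $y-x$ and $x-y$ are feasible directions at $x$. Thus $y\in\operatorname{aff}G(x)$. ■

**EXAMPLE 3.6.** The question in [11] was prompted by the system
$$\{-(2k+1)x+k(k+1)z\ge-1,\ k\ge1\}\cup\{z+y\ge0,\ z-y\ge0,\ x\ge0\}.$$
Its reduced system has the single cluster point $z$, which vanishes on $F$ only at the origin. The origin has three independent active gradients. So every solution is regular, and this is a w-system. It is not LOP: the direction $(1,0,0)$ satisfies the constraints active at the origin but is not feasible there.

The gap between w-systems and conditions such as the p-condition is much wider than this example suggests. Regard the countable systems in the plane as points of the Polish space $(\mathbb R^3)^{\mathbb N}$.

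**THEOREM 3.7.** *Let $\mathcal A\subset(\mathbb R^3)^{\mathbb N}$ be a Borel set of consistent systems with the Weyl property. Then some countable w-system in $\mathbb R^2$ with a bounded solution set is not equivalent to any member of $\mathcal A$.*

*Proof.* We use the boundedness theorem in the following form: an analytic family of countable compact subsets of $[0,1]$ has Cantor–Bendixson ranks bounded by a countable ordinal [9, Theorems 34.10 and 35.23].

Enumerate $\mathbb Q\cap[0,1]$ as $(q_i)$ and put $\psi(r)=\sum_i2^{-i}|r-q_i|$ for $r\in\mathbb R$. This function is strictly convex on $[0,1]$ and has a corner at each $q_i$. For nonempty compact $X\subset[0,1]$, let
$$F_X=\operatorname{conv}\{(r,\psi(r)):r\in X\}.$$
All the displayed points are extreme, and $F_X$ depends continuously on $X$ in the Hausdorff metric.

The relation $F(\sigma)=F_X$ is Borel in $(\sigma,X)$. Indeed, $F_X\subset F(\sigma)$ is a closed condition. Also, $F(\sigma)\not\subset F_X$ is the union over $N\in\mathbb N$ of the closed conditions that some $y\in F(\sigma)$ has $\|y\|\le N$ and $\operatorname{dist}(y,F_X)\ge1/N$. Consequently
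$$\mathcal X=\{X:F_X=F(\sigma)\text{ for some }\sigma\in\mathcal A\}$$
is analytic. Its members are countable by Lemma 2.2(a).

Compact subsets of $\mathbb Q\cap[0,1]$ have arbitrarily large countable ranks, so some infinite compact $X\subset\mathbb Q\cap[0,1]$ is not in $\mathcal X$. Take the edge inequalities of $F_X$, together with the inequalities of two distinct supporting lines of $\psi$ at each point of $X$. This countable system describes $F_X$ by Lemma 2.2(b), and all its solutions are regular. ■

The p-systems do form a Borel set. Consistency is an $F_\sigma$ condition. A consistent system fails to be a p-system exactly when, for some $N$ and every $k$, there are $k$ distinct members of $\bar\sigma$ that are at most $1/k$ at a common solution of norm at most $N$.

## 4. w-POLYHEDRAL SETS AND MINIMAL SYSTEMS

**DEFINITION 4.1.** A set is *w-polyhedral* if it is the solution set of a w-system.

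These are exactly the nonempty closed convex sets all of whose faces are *perfect*, meaning that the dimensions of the face and of its normal cone add up to $n$. Necessity follows from Theorem 3.5(ii), and for sufficiency one takes the system $K(F)$.

Fix affine coordinates on $M=\operatorname{aff}F$. For a facet $H$ of $F$, let $u_H$ be the affine function on $M$ of norm one that vanishes on $H$ and is nonnegative on $F$. Put
$$\Phi=\{u_H:H\text{ is a facet of }F\},\qquad I=\{\text{isolated points of }\Phi\}.$$
The set $I$ is at most countable. We first record the full-dimensional facts that we need; compare the treatment of minimality in [6, 7].

**LEMMA 4.2.** *Suppose that $F=F(\tau)$ has interior points.*

(a) *Every unit generator of an extreme ray of $K(F)$, other than $1$, belongs to $\operatorname{cl}\bar\tau$. The members of $\Phi$ are such generators.*

(b) *Every nonredundant member of $\tau$ is a positive multiple of a member of $I$.*

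(c) *If $\tau$ is minimal, then $\bar\tau=I$. Conversely, if $F(I)=F$, then $I$ is minimal.*

*Proof.* (a) Apply (F) to $\operatorname{cl}\bar\tau\cup\{1\}$ and an interior point of $F$. If $u_H$ is a sum of two members of $K(F)$, both vanish on $H$ and are multiples of $u_H$. So $u_H$ generates an extreme ray.

(b) Let $y$ violate $f$ and no other member of $\tau$. A segment from an interior point of $F$ to $y$ crosses $\{f=0\}$ in the interior of $F(\tau\setminus\{f\})$. Thus $f/\|f\|\in\Phi$. This function is isolated in $\bar\tau$, since otherwise $f$ would be redundant. It is then isolated in $\operatorname{cl}\bar\tau\supset\Phi$.

(c) For minimal $\tau$ we have $\bar\tau\subset I\subset\operatorname{cl}\bar\tau$, and $I$ is discrete. Hence $\bar\tau=I$. For the converse, $u\notin\operatorname{cl}(I\setminus\{u\})$ for each $u\in I$, so by (a) the system $I\setminus\{u\}$ does not describe $F$. ■

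When $M\ne\mathbb R^n$, there is an additional selection problem. Infinitely many nonproportional constraints may define the same facet, and the equations of $M$ may be enforced only by limits of constraints. We must keep just one constraint for each member of $I$ without losing those equations. Put
$$\sigma_0=\{f\in\sigma:f|_M=0\},\qquad\sigma_u=\{f\in\sigma:f|_M=\lambda u\text{ for some }\lambda>0\}\quad(u\in I).$$

We use Lovász's colorful Helly theorem [3]: if each of $n+1$ finite families of convex sets in $\mathbb R^n$ has empty intersection, then one can choose a set from each family so that the chosen sets have empty intersection.

**THEOREM 4.3.** *A consistent system $\sigma$ contains an equivalent minimal subsystem if and only if the following conditions hold:*

(i) *$F=\{x\in M:u(x)\ge0\text{ for all }u\in I\}$.*

(ii) *$\sigma_u\ne\emptyset$ for every $u\in I$.*

(iii) *There is a finite $\rho\subset\sigma_0$ such that, for every finite $J\subset I$,*
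$$F\Big(\rho\cup\bigcup_{u\in I\setminus J}\sigma_u\Big)\subset M.$$

*Proof.* Let $\tau$ be an equivalent minimal subsystem. Put $\rho=\tau\cap\sigma_0$ and $\tau_1=\tau\setminus\rho$, and fix $z\in\operatorname{ri}F$. Every member of $\tau_1$ is positive at $z$. If $\tau'\subset\tau_1$ is finite and $y\in F(\tau\setminus\tau')$, then $z+\varepsilon(y-z)\in F$ for small $\varepsilon>0$. Therefore
$$F(\tau\setminus\tau')\subset M\quad\text{for every finite }\tau'\subset\tau_1.\tag{3}$$

For each $f\in\tau$ choose a point $y_f$ violating $f$ and no other member of $\tau$. By (3), $y_f\in M$ when $f\in\tau_1$. So the restrictions of the members of $\tau_1$ form a minimal representation of $F$ in $M$, and none is a positive multiple of another. By Lemma 4.2(c), $\tau_1$ consists of exactly one member of each $\sigma_u$, and (i) and (ii) hold.

Condition (iii) follows from (3) once we know that $\rho$ is finite. For $f\in\rho$ we have $y_f\notin M$. The complement of $M$ is a finite union of open half-spaces. If $\rho$ were infinite, one of these would contain $n+2$ of the points $y_f$. By Radon's theorem they split into two groups whose convex hulls have a common point $y$, and $y\notin M$. Each member of $\tau$ is violated by at most one of the $n+2$ points. It therefore holds on one of the groups, and hence at $y$. This gives $y\in F\subset M$, a contradiction.

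Conversely, assume (i)–(iii). Write $F(\rho)\setminus M$ as a countable, possibly empty, union of nonempty compact convex sets $C_1,C_2,\dots$. We choose representatives $f_u\in\sigma_u$ in stages.

At the start of stage $m$, representatives have been chosen for a finite set $J\subset I$. By (iii) and compactness, some finite subsystem $\theta_1$ of $\bigcup_{u\notin J}\sigma_u$ has no solution in $C_m$. Temporarily add to $J$ the indices of the classes meeting $\theta_1$, and repeat. We obtain finite systems $\theta_1,\dots,\theta_{n+1}$, none with a solution in $C_m$, drawn from pairwise disjoint collections of classes that have no representative yet.

Apply the colorful Helly theorem to the families $\{C_m\cap\{f\ge0\}:f\in\theta_i\}$. It gives $n+1$ constraints, from different classes, with no common solution in $C_m$. Make them the representatives of their classes. This ends stage $m$.

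After all stages, choose the remaining representatives arbitrarily, using (ii). Every solution of $\rho\cup\{f_u:u\in I\}$ lies in $M$, so this system describes $F$ by (i). Replace the finite set $\rho$ by a smallest subset for which the system still describes $F$. The members of that subset are nonredundant. Each $f_u$ is nonredundant too, because $\rho$ vanishes on $M$ and $I$ is minimal in $M$ by Lemma 4.2(c). ■

For a w-system, condition (ii) is automatic, since the relative interior points of each facet are regular. To obtain (i), we examine the nonisolated facet inequalities.

**LEMMA 4.4.** *Let $F$ be a full-dimensional w-polyhedral set, and let $H$ be a facet with $u_H\notin I$. Then there is a sequence in $\operatorname{cl}\Phi$ converging to $u_H$ whose restrictions to $\operatorname{aff}H$ define pairwise distinct facets of $H$.*

*Proof.* Write $u=u_H$. By Lemma 2.2, $F$ and $H$ have countably many faces and are described by their facet inequalities.

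Let $R$ be a facet of $H$. Since $R$ is a perfect face of $F$, the members of $K(F)$ vanishing on $R$ form a two-dimensional face of the pointed closed cone $K(F)$. This face is generated by $u$ and a second unit extreme generator $w_R$. Lemma 4.2(a), with $\tau=\Phi$, gives $w_R\in\operatorname{cl}\Phi$. The restriction of $w_R$ to $\operatorname{aff}H$ is nonzero and defines $R$. As $w_R\ne u$, it suffices to show that $u$ lies in the closure of the set of all $w_R$.

Suppose not, and let $W$ be this closure together with $1$. Fix $z\in\operatorname{ri}H$. The only unit member of $K(F)$ vanishing at $z$ is $u$. So there is $\delta>0$ with $w(z)\ge\delta$ for all $w\in W$. By (F), applied in $\operatorname{aff}H$, every $g\in K(F)$ can be written as a finite sum
$$g=\mu u+\sum_j\lambda_jw_j,\qquad\mu\in\mathbb R,\quad\lambda_j\ge0,\quad w_j\in W.$$
Evaluation at $z$ gives $\sum_j\lambda_j\le g(z)/\delta$. Thus $\sum_j\lambda_j\to0$ and $\mu\to1$ as $g\to u$. For $g\in\Phi$ sufficiently near $u$ we have $\mu>0$, and extremality of $g$ forces $g=u$. Hence $u\in I$, a contradiction. ■

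Restrict $\sigma$ to $M$ and reduce the resulting system. Let $Z(\sigma)$ be the set of its cluster points that vanish somewhere on $F$.

**THEOREM 4.5.** *Let $\sigma$ be a w-system such that $\operatorname{cl}Z(\sigma)$ is covered by countably many linear subspaces of dimension at most three. Then $F$ is g-polyhedral. If, in addition, $M$ is the solution set of a finite subsystem of $\sigma$, then $\sigma$ contains an equivalent minimal subsystem. The additional condition holds whenever $F$ is full-dimensional or $\sigma$ is LOP.*

*Proof.* We first prove condition (i) of Theorem 4.3. Restriction to $M$ preserves regularity, so for this purpose we may assume $M=\mathbb R^n$. Then $\Phi\subset\bar\sigma$ and $F(\Phi)=F$. It is enough to show that $\Phi\subset\operatorname{cl}I$.

Suppose that $\Phi'=\Phi\setminus\operatorname{cl}I$ is nonempty. Its members are not isolated in $\Phi$, so $\Phi'\subset Z(\sigma)$. Baire's theorem gives an open set $O$ and a subspace $L$ of dimension at most three such that
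$$\emptyset\ne O\cap\operatorname{cl}\Phi'\subset L.$$
The open set $O'=O\setminus\operatorname{cl}I$ contains some $u_H\in\Phi'$, and $O'\cap\operatorname{cl}\Phi\subset L$.

By Lemma 4.4, the restrictions of members of $L$ to $\operatorname{aff}H$ define infinitely many facets of $H$. They therefore generate infinitely many extreme rays of the pointed cone of affine functions on $\operatorname{aff}H$ that are nonnegative on $H$. But these restrictions lie in a space of dimension at most two, because $u_H\in L$ restricts to zero. A plane contains at most two extreme rays of a pointed cone. This contradiction proves (i).

Condition (ii) has already been noted, and (iii) holds if $F(\rho)=M$ for a finite $\rho\subset\sigma$. Such a $\rho$ can always be adjoined to $\sigma$, so $F$ is g-polyhedral in every case.

If $F$ is full-dimensional, take $\rho=\emptyset$. If $\sigma$ is LOP, its defining condition at a point of $\operatorname{ri}F$ gives $F(\sigma_0)=M$. Each unit vector $d$ orthogonal to $M$ then has $\nabla f\cdot d<0$ for some $f\in\sigma_0$. By compactness finitely many such $f$ suffice, and they define $M$. ■

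**COROLLARY 4.6.** *A w-polyhedral set is g-polyhedral if its dimension is at most two, or if it is bounded and has dimension three. In these cases, every w-system describing it contains an equivalent minimal subsystem, provided a finite subsystem defines its affine hull.*

*Proof.* In the first case the affine functions on $M$ form a space of dimension at most three. In the second, $Z(\sigma)$ is closed because $F$ is compact. Each of its members is nonnegative on $F$ with minimum zero, so it vanishes at an extreme point. There are countably many extreme points, and the affine functions on $M$ vanishing at a given one form a three-dimensional space. ■

The minimal subsystem theorem of [11] falls under the case $Z(\sigma)=\emptyset$ of Theorem 4.5. Indeed, suppose that a member of $Z(\sigma)$ vanishes at $x\in F$. Restriction to $M$ is a bounded linear map, so there are distinct $f_k\in\bar\sigma$ with $f_k(x)\to0$. Then $\sigma$ is not a p-system.

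The following construction shows that the dimensions in Theorem 4.5 and Corollary 4.6 are best possible.

**CONSTRUCTION 4.7.** Let $P_3\subset\mathbb R^3$ be a tetrahedron with facet inequalities $\beta,g_1,g_2,g_3$. We construct simple three-dimensional polytopes
$$P_m=F(\{\beta,g_1,\dots,g_m\}),\qquad m\ge3,$$
in which the listed inequalities define distinct facets, and each facet $g_i=0$ shares an edge with the base $\beta=0$. Fix integers $i(m)\in\{1,\dots,m\}$ taking every positive integer value infinitely often, and put $\eta_2=1$.

Given $P_m$, choose $0<\eta_m<\eta_{m-1}/2$ smaller than the maximum of $\beta$ on each facet other than the base. Put $i=i(m)$. Let $v$ be an endpoint of the base edge of the facet $g_i=0$, and let $g_j=0$ be the third facet through $v$. For $\varepsilon>0$, the function $g_i+\varepsilon(\beta+g_j)$ vanishes at $v$ and is positive elsewhere on $P_m$. Choose first $\varepsilon$ and then $\delta>0$ so small that
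$$g_{m+1}=g_i+\varepsilon(\beta+g_j)-\delta$$
is within $1/m$ of $g_i$, is positive at every vertex other than $v$, and is positive on $P_m\cap\{\beta\ge\eta_m\}$. This inequality truncates $v$. The new facet is a triangle with an edge on the base, and a segment of every old edge survives. So the construction can continue.

Identify $\mathbb R^3$ with the hyperplane $h=1$ in $\mathbb R^4$, where $h$ is the last coordinate. Extend $\beta$ and the $g_i$ to linear functions, and put
$$C=\{y\in\mathbb R^4:\beta(y)\ge0,\ g_i(y)\ge0\text{ for all }i\}.$$
On the open set $\{h>0,\ \beta>\eta_mh\}$, this cone coincides with the cone over $P_m$. Consequently:

(C1) Near each point of $C$ with $\beta>0$, finitely many of the inequalities describe $C$.

(C2) For each $i$ there is $y_i\in C$ with $g_i(y_i)=0<\beta(y_i)$, near which $C$ coincides with $\{g_i\ge0\}$.

(C3) No $g_i$ is a positive multiple of another or of $\beta$, and each $g_i$ is a limit of other functions $g_k$.

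For (C2), take a relative interior point of the facet $g_i=0$ of some $P_m$ at which $\beta>\eta_m$.

**THEOREM 4.8.**

(a) *There is an LOP system in $\mathbb R^3$ whose solution set is full-dimensional and not g-polyhedral. In every linear representation of that set, every inequality is redundant.*

(b) *There is a w-system in $\mathbb R^4$ whose solution set is bounded, full-dimensional, and not g-polyhedral.*

*In both cases $\operatorname{cl}Z(\sigma)$ lies in a single four-dimensional subspace.*

*Proof.* (a) Restrict the $g_i$ to the hyperplane $\beta=1$, identified with $\mathbb R^3$. This restriction is an isomorphism from the linear functions on $\mathbb R^4$ onto the four-dimensional space of affine functions on the hyperplane. The resulting system is LOP by (C1). By (C2), its solution set is full-dimensional and every $g_i$ defines a facet. These are all the facets, since the system is a w-system. Now (C3) gives $I=\emptyset$, and Lemma 4.2 proves the assertions.

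(b) Let $\sigma$ consist of $\beta$, $1-h$, all the $g_i$, and
$$\ell_k=\beta-\frac{2h}{k}+\frac1{k^2}=\beta-h^2+\Big(h-\frac1k\Big)^2,\qquad k\ge1.$$
Then $F\subset C\cap\{h\le1\}$ is bounded. The origin is a regular solution, because $\beta,g_1,g_2,g_3$ are linearly independent.

At any other solution $h>0$, and $\ell_k\ge0$ for large $k$ forces $\beta>0$. Since $\ell_k\to\beta$, all but finitely many $\ell_k$ are positive on a common neighborhood of that solution. By (C1), a finite subsystem describes $F$ near it. Hence $\sigma$ is a w-system. All cluster points of $\bar\sigma$ lie in the four-dimensional space of linear functions.

On the open set $\{\beta>h^2,\ h<1\}$, the sets $F$ and $C$ coincide. This set contains $\lambda y_i$ for small $\lambda>0$. So $F$ is full-dimensional and every $g_i$ defines a facet, whose inequality is not isolated by (C3). Since $\Phi\subset\bar\sigma$, the set $I$ is contained in the set of normalizations of $\beta$, $1-h$, and the $\ell_k$. The latter set is closed and does not contain $g_1/\|g_1\|\in\Phi$. By Lemma 4.2(a), $F(I)\ne F$. By Lemma 4.2(c), $F$ is not g-polyhedral. ■

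**REMARK 4.9.** The condition on the affine hull in Theorem 4.5 and Corollary 4.6 cannot be dropped. The system $\{x\ge0\}\cup\{-x\ge-1/k,\ k\ge1\}$ in $\mathbb R$ is a w-system with solution set $\{0\}$ and $Z(\sigma)=\emptyset$. It violates condition (iii) of Theorem 4.3, so it has no equivalent minimal subsystem.
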